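# Le Chatelier Conditions for Equilibrium in Discrete Markets and Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best responses jump when decisions are discrete, so Brouwer's theorem does not apply and pure equilibria may fail to exist. We determine exactly which jumps can be allowed in two settings. The first consists of games with finite strategy sets, a fixed bilinear interaction, and a prescribed demand type for each player. We characterize when all such games have a pure Nash equilibrium, which gives a counterpart of the Unimodularity Theorem for games. The second consists of bounded self-maps of $\mathbb R^d$ whose increments along each coordinate lie in a prescribed convex cone. We characterize when all such maps have approximate fixed points, which gives a converse to Tarski's theorem. Both answers are the same determinant inequality, a form of the Le Chatelier principle. For finitely many rational jumps, it can be tested in polynomial time.

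## 1 Introduction

For markets with indivisible goods, the existence of equilibrium has a sharp answer. Baldwin and Klemperer (2019) classify an agent by its *demand type*, the set of directions in which its demand can jump. Their Unimodularity Theorem says which types guarantee a competitive equilibrium for concave valuations.

Motivated by this theory, Guo, Bodur and Taylor (2021) use copositive programming to convexify mixed-binary quadratic markets and games. Their existence theorem for a pure Nash equilibrium (PNE) assumes that the convexified game has an equilibrium whose binary variables are integral. It does not say which games have one. We ask the Baldwin–Klemperer question for games: which jump directions guarantee an equilibrium?

The answer comes from linear comparative statics. Replace the jumps by any stable system of linear responses. Equilibrium is guaranteed exactly when, in every such system, the feedback triggered by a move never works against that move.

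Our contributions are as follows.

(1) For any bilinear interaction and any demand types, we characterize when every game with finite strategy sets has a PNE (Theorem 1). A player's decisions may be tied together by arbitrary costs and constraints of the given type.

(2) For any convex cones $\mathcal K_1,\dots,\mathcal K_d$, we characterize when every bounded map with increments in $\mathcal K_j$ along coordinate $j$ has approximate fixed points (Theorem 2). Tarski's setting is $\mathcal K_j=\mathbb R^d_+$. The result allows nonlinear interactions, including Cournot-type systems with nonadditive aggregates.

(3) Guo et al. leave open how the cross-term payments of copositive pricing should be divided. For negative quadratic prices and block-type generators, we find all divisions into positive shares that guarantee a PNE (Corollary 2).

The main difficulty in both theorems is that the size of one jump may depend on which other jumps have occurred.

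Section 2 discusses earlier work. Section 3 states the theorems and analyzes the matrix condition. Section 4 develops fixed point tools. Sections 5 and 6 complete the proofs of the two theorems.

## 2 Literature Review

### 2.1 Fixed Points without Continuity

Three classical arguments give equilibria without convexity. One uses order (Tarski, 1955; Topkis, 1979). Another uses a potential (Monderer and Shapley, 1996). The third treats decreasing responses to an additive aggregate (Novshek, 1985; Kukushkin, 1994), and was later connected to potentials by Dubey et al. (2006) and Jensen (2010). Our proof uses all three. In particular, Lemma 11 adapts Novshek's downward sweep to nonadditive aggregates.

Davis (1955) proves a converse to Tarski's theorem that concerns the lattice, whereas ours concerns the monotonicity assumption. Samuelson (1960) extends the Le Chatelier principle from extremum problems to Leontief–Metzler systems. These correspond to the symmetric and balanced cases below.

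### 2.2 Integer Programming Games

Deciding equilibrium existence for a given integer programming game is $\Sigma_2^p$-complete (Carvalho et al., 2022). Sagratella (2016) gives a sufficient sign condition. Characterizations over whole classes are known for cost sharing rules (Gopalakrishnan et al., 2014) and for graphs with binary strategic substitutes (Neary, 2026). These results do not treat prescribed demand types or increment cones.

### 2.3 Matrix Analysis

Rank-one cuts and generic diagonal shifts come from the study of principal minors (Hartfiel and Loewy, 1984; Loewy, 1986; Chatterjee et al., 2024). An alternative between symmetrizable matrices and inverse M-matrices appears for permanental kernels, in dimension three in Kogan and Marcus (2012) and partially in higher dimensions in Eisenbaum (2017). Section 3.3 is close in spirit to these works.

## 3 The Le Chatelier Condition

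Section 3.1 states the main results and Section 3.2 proves their necessity parts. Section 3.3 derives the matrix structure needed for sufficiency.

### 3.1 Preliminaries and Main Results

A *jump* in a finite-dimensional real space $V$ is a pair $(a,n)$ of a vector and a linear functional. It describes a move along $a$ when $n(x)$ rises through a threshold. A finite family $(a_p,n_p)_{p\in P}$ has the *feedback matrix* $\Gamma_{pq}=n_p(a_q)$. For gains $g\ge0$ and $G=\operatorname{diag}(g)$, put
$$\Delta(g)=\det(I-G\Gamma),\qquad K(g)=\Gamma(I-G\Gamma)^{-1}.$$
We call $g$ *stable* if $\Delta(g')>0$ for all $0\le g'\le g$.

**Definition.** The matrix $\Gamma$ is *Le Chatelier* (LC) if $K_{pp}(g)\ge0$ for every $p$ and every stable $g$. A family of jumps is LC if the feedback matrix of each finite subfamily is LC.

Since $K_{pp}=-\partial_p\log\Delta$, the condition says that $\Delta$ is nonincreasing on the stable set. It passes to principal submatrices and to the transpose.

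Consider a game in which player $i$ chooses $x_i$ from a nonempty finite set $X_i\subset\mathbb R^{d_i}$ to maximize
$$x_i^\top(Cx)_i-f_i(x_i),$$
where the block matrix $C$ has $C_{ii}=0$. This covers quadratic payoffs on finite strategy sets. It also covers bounded mixed-integer linear sets with linear $f_i$, because finitely many vertices then suffice for best responses.

Player $i$ has *demand type* $\mathcal D_i\subset\mathbb R^{d_i}\setminus\{0\}$ if the value function $u\mapsto\max_{x\in X_i}(u^\top x-f_i(x))$ is affine on each cell of a finite arrangement of hyperplanes with normals in $\mathcal D_i$. Each $p\in\mathcal D_i$ defines a jump, whose vector is $p$ in block $i$ and whose functional is $p^\top(Cx)_i$. Thus
$$\Gamma_{(i,p),(j,q)}=p^\top C_{ij}q.$$

**Theorem 1.** *Fix $C$ and demand types $\mathcal D_i$. Every game with interaction $C$, finite strategy sets and these types has a PNE if and only if this family of jumps is LC.*

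**Theorem 2.** *Let $\mathcal K_1,\dots,\mathcal K_d\subset\mathbb R^d$ be convex cones containing $0$. The following are equivalent.*

*(i) Every bounded $F:\mathbb R^d\to\mathbb R^d$ with $F(x+te_j)-F(x)\in\mathcal K_j$ for all $x$, $j$ and $t\ge0$ satisfies $\inf_x\|F(x)-x\|=0$.*

*(ii) The family of jumps $(a,\ x\mapsto x_j)$, for $a\in\mathcal K_j$ and $1\le j\le d$, is LC.*

### 3.2 Necessity

**Lemma 1.** *If $\Gamma$ is not LC, there are nondecreasing, right-continuous functions $\varphi_p$, each with finitely many integer values, such that no $z$ satisfies*
$$z_p\in\{\varphi_p(u_p-),\varphi_p(u_p+)\}\ \text{ for all }p,\qquad u=\Gamma z.\tag{1}$$

*Proof.* Choose a stable $g$ with $K_{kk}(g)<0$. The derivative $\partial_k\Delta$ does not depend on $g_k$, so we may take $g_k=0$. Write $\kappa=K_{kk}(g)<0$. Let $\varphi_k$ jump from $0$ to $1$ at $\kappa/2$. For $p\ne k$, first let $\varphi_p(u)$ be $g_pu$ clipped to $[-R,R]$.

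Fix $z_k\in\{0,1\}$. Two solutions of the remaining equations satisfy $z-z'=G'\Gamma(z-z')$ for some $0\le g'\le g$, so they coincide. For large $R$ the solution is unclipped and has $u_k=\kappa z_k$. Both values of $z_k$ then violate (1).

By compactness, (1) remains unsolvable when the clipped functions are rounded to multiples of $1/N$ for large $N$. Finally, replace each $\varphi_p(u)$ by $N\varphi_p(u/N)$. □

For necessity in Theorem 2, take $F(x)=\sum_pa_p\varphi_p(n_p(x))$. If $\|F(x^t)-x^t\|\to0$, then $z_p=\varphi_p(n_p(x^t))$ is constant along a subsequence and solves (1).

For necessity in Theorem 1, give $z_p$ a cost on the range of $\varphi_p$ whose successive slopes are the thresholds of $\varphi_p$. Let player $i$ choose $x_i=\sum z_pp$, summed over its own directions, at least total cost. Its value function is a sum of piecewise linear functions of the $p^\top u$, so it has type $\mathcal D_i$. A PNE would solve (1). If the directions are integral, so are the strategy sets.

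### 3.3 Structure of LC Matrices

The Sherman–Morrison formula gives $\Delta(g+te_m)=(1-tK_{mm})\Delta(g)$ and
$$K(g+te_m)=K+\tau K_{\cdot m}K_{m\cdot},\qquad \tau=\frac{t}{1-tK_{mm}}.\tag{2}$$
A matrix is *balanced* if $s_ps_q\Gamma_{pq}\ge0$ for some signs $s_p$. It is *symmetrizable* if $w_p\Gamma_{pq}=w_q\Gamma_{qp}$ for some $w_p>0$. Raising the gains one at a time in (2) shows that balanced matrices are LC, as are symmetrizable matrices with nonnegative diagonal.

We call a triple $p,q,r$ *negative* if $K_{pq}K_{qr}K_{rp}<0$. It is *reversible* if this product equals $K_{qp}K_{rq}K_{pr}$.

**Lemma 2.** *Let $\Gamma$ be LC and $g$ stable. Then $K_{pq}K_{qp}\ge0$. Every negative triple whose six off-diagonal entries are nonzero is reversible.*

*Proof.* The vector $g+te_m$ is stable whenever $t\ge0$ and $tK_{mm}<1$. Indeed, at a first unstable $t$, monotonicity and continuity would give $\Delta(g')\ge\Delta(g+te_m)>0$ for all $0\le g'\le g+te_m$.

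Thus every $\tau\ge0$ occurs in (2). Taking $m=q$ gives $K_{pp}+\tau K_{pq}K_{qp}\ge0$ for all $\tau\ge0$, which proves the first claim. Taking $m=r$ then gives
$$(K_{pq}+\tau K_{pr}K_{rq})(K_{qp}+\tau K_{qr}K_{rp})\ge0\qquad(\tau\ge0).$$
For a negative triple both factors have positive roots. The roots must coincide, which is reversibility. □

Now let $\Gamma$ be irreducible. A nonempty proper set $E\subset P$ is a *cluster* if both $\Gamma[E,E^c]$ and $\Gamma[E^c,E]$ have rank one. For a partition into clusters $E_k$, write $\Gamma_k=\Gamma[E_k,E_k]$ and
$$\Gamma[E_k,E_l]=A_{kl}b_kc_l^\top\quad(k\ne l),\qquad A_{kk}=0.$$
Using only the gains in $E_k$, define
$$\Delta_k=\det(I-G\Gamma_k),\quad \tilde b=(I-\Gamma_kG)^{-1}b_k,\quad \tilde c^\top=c_k^\top(I-G\Gamma_k)^{-1},\quad h_k=\tilde c^\top Gb_k.$$
Let $H=\operatorname{diag}(h_k)$ and $B=A(I-HA)^{-1}$. For $p\in E_k$ and $q\in E_l$ with $k\ne l$, the Woodbury identities give
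$$\Delta=\det(I-HA)\prod_k\Delta_k,\qquad K_{pq}=\tilde b_pB_{kl}\tilde c_q,\qquad \partial_ph_k=\tilde b_p\tilde c_p.\tag{3}$$
If $|P|\ge2$, no entry of $K$ vanishes identically, since a shortest path contributes an uncancelled monomial to its power series. Hence no $\partial_ph_k$ vanishes identically.

We call $(E_k,b_k,c_k)$ *oriented* if $h_k$ is nondecreasing on the stable set of $\Gamma_k$. *Contracting* the complement of $E_k$ produces the irreducible matrix
$$\Gamma_k^+=\begin{pmatrix}\Gamma_k&b_k\\c_k^\top&0\end{pmatrix}.$$

**Lemma 3.** *Let $E_1,E_2$ be complementary clusters with $A_{12}=A_{21}=1$. Then $\Gamma$ is LC if and only if, after possibly negating $b_1$ and $c_2$, both $\Gamma_1^+$ and $\Gamma_2^+$ are LC. Both clusters are then oriented.*

*Proof.* Suppose $\Gamma$ is LC. By (3) and Lemma 2, $\partial_ph_1\,\partial_qh_2\ge0$ at stable gains. Any two stable vectors for $\Gamma_1$ remain stable after adding the same small generic gains on $E_2$. So $h_1$ is monotone. The same holds for $h_2$, in the same direction.

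After the sign change both are nondecreasing, and hence nonnegative. The determinant for $\Gamma_k^+$ is $\Delta_k(1-g_*h_k)$, where $g_*$ is the last gain. On the stable set this is a product of positive nonincreasing functions.

Conversely, Lemma 2 applied to $\Gamma_k^+$ at $g_*=0$ gives $\partial_ph_k\ge0$. Then $\Delta=\Delta_1\Delta_2(1-h_1h_2)$ is nonincreasing on the stable set. □

A *star* is a partition into $r\ge3$ oriented clusters, called *classes*, for which $A$ is symmetric and has one of two forms:

- In a *prime star*, any two columns $k,l$ of $A$ are independent after rows $k,l$ are deleted.
- In a *Cournot star*, $A_{kl}=-1$ for all $k\ne l$.

**Proposition 1.** *An irreducible LC matrix is balanced or has a star.*

*Proof.* Assume $|P|\ge2$. Fix a small $g>0$ at which a minor of $K$ vanishes only if it vanishes identically. Ranks of submatrices are then constant near $g$, and we may use (2) for small $\tau$. From $K=\Gamma+\Gamma GK$, the blocks $K[E,E^c]$ and $\Gamma[E,E^c]$ differ by invertible factors. So $K$ and $\Gamma$ have the same clusters.

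If no triple is negative, the signs of the $K_{1p}$ balance $K$. They also balance $\Gamma$, because $g$ is small.

Otherwise let $T=\{1,2,3\}$ be negative. Among partitions into clusters that put $1,2,3$ in distinct classes, take one with the fewest classes. Orient the classes by Lemma 3, and choose a set $R\supset T$ of representatives. By (3) and minimality, $K[R,R]$ has no cluster with at least two indices on each side. Steps 1–3 take place within $R$.

*Step 1.* Let $|X|\ge2$ and $j\notin X$. Let $E$ be the set of $m\notin X$ with $K[X,m]$ parallel to $K[X,j]$. Suppose that rows define the same set $E$. We claim that $E=\{j\}$.

Write $K[X,E]=\alpha\beta^\top$. For $k\notin X\cup E$, the matrix $\alpha\beta^\top+\tau K[X,k]K[k,E]$ has rank one, and $K[X,k]$ is independent of $\alpha$. So $K[k,E]$ is parallel to $\beta^\top$. Together with the transposed argument, this shows that $E$ is a cluster, and the claim follows.

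*Step 2.* Fix $m\notin T$, and put $t_{uv}=K_{um}K_{mv}/K_{uv}$ for distinct $u,v\in T$. The triple $T$ stays negative, hence reversible, under (2). Therefore
$$\{t_{12},t_{23},t_{31}\}=\{t_{21},t_{32},t_{13}\}\quad\text{as multisets.}\tag{4}$$
The numbers $t_{uv}$ and $t_{vu}$ are both negative exactly when $u,v,m$ is negative. They are equal exactly when it is reversible.

Suppose $t_{12}=t_{32}$ but $t_{21}\ne t_{23}$. Then (4) gives $t_{23}=t_{13}$ and $t_{31}=t_{21}$, so all six numbers have one sign. That sign is negative, since $t_{12}t_{23}t_{31}<0$. Lemma 2 now gives $t_{21}=t_{12}=t_{32}=t_{23}$, a contradiction.

By transposition, $t_{12}=t_{32}$ is therefore equivalent to $t_{21}=t_{23}$. These are the column and row conditions of Step 1 for $X=\{1,3\}$ and $j=2$, so neither holds. The same is true after permuting $T$, and (4) forces $t_{uv}=t_{vu}$. With $w_j=K_{1j}/K_{j1}>0$, we obtain
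$$w_iK_{ij}=w_jK_{ji}\qquad(i\in T,\ j\in R)\tag{5}$$
at all gains near $g$.

*Step 3.* Let $j,m\notin T$ be distinct. By (5) and Step 1 with $X=T$, the columns $K[T,j]$ and $K[T,m]$ are independent. The update (2) leaves the weights on $T$ unchanged and changes $w_j$ to some $w_j'$. Then (5) reads
$$K_{ij}+\tau K_{im}K_{mj}=\frac{w_j'}{w_j}\Big(K_{ij}+\tau K_{im}\frac{w_jK_{jm}}{w_m}\Big)\qquad(i\in T).$$
Independence gives $w'_j=w_j$ and $w_mK_{mj}=w_jK_{jm}$.

Thus $K[R,R]$ is symmetrizable. Since $\tilde b_p\tilde c_p>0$, so are $B$ and $A=B(I+HB)^{-1}$. Rescaling the $b_k$ by positive numbers makes $A$ symmetric.

If $r\ge4$, no union of two classes is a cluster, so the star is prime. If $r=3$, then $A$ is not balanced, since $B$ is not and $H\ge0$ is small. So $A_{12}A_{23}A_{31}<0$. Choose real $t_k$ with $t_kt_l=-A_{kl}$ for $k\ne l$, and multiply $b_k$ and $c_k$ by $t_k$. This gives a Cournot star. □

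**Corollary 1.** *Whether a rational matrix is LC can be decided in polynomial time.*

*Proof.* The determinant $\Delta$ factors over irreducible blocks. In each block, a cluster with at least two indices on each side can be found in polynomial time if one exists (Chatterjee et al., 2024, Lemma 4.3).

Split along it by Lemma 3. The sign is fixed by requiring the monomial of a shortest path in $h_1$ to be positive. There are at most $|P|$ splits. Up to signs and positive row and column scalings, the pieces consist of entries of $\Gamma$ and zeros.

By Proposition 1, a piece that cannot be split is LC exactly when it is balanced, or symmetrizable with nonnegative diagonal. □

For a star, let $b$ and $c$ be the concatenations of the $b_k$ and $c_k$. For a combination $x=\Gamma z$ of columns in $E_k$, put $y_k(x)=c_k^\top z$. This is well defined, because $x$ equals $A_{lk}y_k(x)b_l$ on each other class $E_l$.

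**Lemma 4.** *Consider a star of an irreducible LC matrix, and let $k\ne l$.*

*(i) Let $x$ lie in the column spans of both $E_k$ and $E_l$. For a prime star, $x=0$. For a Cournot star, $y_k(x)=y_l(x)$ and $x=-y_k(x)b$.*

*(ii) If $p\in E_k$ and $\Gamma[p,E_k]=\alpha c_k^\top$, then $\alpha b_p\ge0$.*

*(iii) No row indexed by $E_l$ lies in the row span of $E_k$, and likewise for columns.*

*Proof.* (i) Every third class $m$ gives $A_{mk}y_k(x)=A_{ml}y_l(x)$. This forces $y_k=y_l=0$ in the prime case and $y_k=y_l$ in the Cournot case. These two numbers determine every entry of $x$.

(ii) We have $\alpha\tilde c_p\ge0$ because $\Gamma_k$ is LC. Also $\tilde b_p\tilde c_p\ge0$ and $\tilde b_p=b_p+\alpha h_k$. Generically $\tilde c_p\ne0$, so $\alpha(b_p+\alpha h_k)\ge0$. Let $g\to0$.

(iii) By the transpose of (i), such a row $p$ is zero or equals $-b_pc^\top$. In the second case (ii) gives $b_p=0$. An irreducible matrix has no zero row. Transposition handles columns. □

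## 4 Fixed Points of Step Maps

In this section we state the result behind both sufficiency proofs and establish the part of its proof that they share.

A *step map* with jumps $(a_p,n_p)_{p\in P}$ is constant on each open cell of a finite hyperplane arrangement in $V$. When a facet in a hyperplane $\mathcal H$ is crossed in direction $e$, its value changes by an element of
$$\operatorname{cone}\{n_p(e)a_p:\ n_p\text{ is constant on }\mathcal H\}.$$
A *fixed point* is a cell $\sigma$ with $F(\sigma)\in\overline\sigma$. We use two kinds of step map:

- In a *labelled map*, each hyperplane uses a single index $p$ for all its facets.
- In a *grid map*, $V=\mathbb R^d$ and each $n_p$ is a coordinate functional.

**Theorem 3.** *If $\Gamma$ is LC, every labelled map and every grid map with these jumps has a fixed point.*

We use three elementary facts.

(S1) Any two cells are joined by a path that crosses each separating hyperplane once. Hence $F(x')-F(x)\in\sum_p\mathbb R_+n_p(x'-x)a_p$. Moreover, precomposing with an affine map whose image lies in none of the hyperplanes gives a step map with the pulled-back functionals.

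(S2) Increments assigned to the facets come from a function on the cells if they sum to zero around every face of codimension two.

(S3) Translate the arrangement while keeping the values. The set of translations for which a fixed point exists is closed. So we may assume that the arrangement is in general position relative to any given finite set of points.

Suppose Theorem 3 fails for one kind of map. Fix a counterexample $F$ of that kind with $|P|$ minimal, and then with $\dim V$ minimal. All $a_p$ and $n_p$ are nonzero. Move the origin so that $F$ vanishes on a base cell.

**Lemma 5.** *The matrix $\Gamma$ is irreducible and the $n_p$ span $V^*$. In the labelled case, the $a_p$ also span $V$.*

*Proof.* Let $V'$ be a nonzero proper subspace such that each $p$ has $a_p\in V'$ or $n_p|_{V'}=0$. In the grid case, require it to be a coordinate subspace.

Then $F$ induces a step map on $V/V'$, which has a fixed point by minimality. By (S3), its value lies in the open cell, so $F$ maps the corresponding coset of $V'$ into itself. By (S1) and (S3), the restriction is a step map of the same kind, and it too has a fixed point. Both feedback matrices are principal submatrices of $\Gamma$, so minimality applies. Hence no such $V'$ exists.

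Taking $V'=\bigcap_p\ker n_p$ or $V'=\operatorname{span}\{a_p\}$ gives the spanning claims. If $\Gamma[U,U^c]=0$ for a nonempty proper $U$, take $V'=\bigcap_{p\in U}\ker n_p$. □

**Lemma 6.** *The matrix $\Gamma$ of the counterexample is not balanced. Moreover, every step map whose feedback matrix is symmetric with nonnegative diagonal has a fixed point.*

*Proof.* If $\Gamma$ is balanced, negate some pairs $(a_p,n_p)$ so that $\Gamma\ge0$. Then $n_p(\sum_qa_q)>0$ for all $p$. Start far out in direction $-\sum_qa_q$ and iterate $F$, using (S3). By (S1), every $n_p$ is nondecreasing along the iterates. There are finitely many values, so the iteration reaches a fixed point.

For the second claim, the reduction in Lemma 5 lets us assume that the $a_p$ and $n_p$ span. There is then a nondegenerate symmetric form $\langle\cdot,\cdot\rangle$ with $n_p=\langle a_p,\cdot\rangle$. By (S2), there are affine functions $\ell_\sigma$ with linear parts $\langle F(\sigma),\cdot\rangle$ that agree on common facets. The signs of the jumps make the resulting piecewise affine function convex.

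Choose $\sigma$ to maximize
$$\ell_\sigma(F(\sigma))-\tfrac12\langle F(\sigma),F(\sigma)\rangle.$$
Suppose $F(\sigma)$ lies outside the closed linearity region of $\ell_\sigma$. Then an adjacent piece has $\ell_{\sigma'}(F(\sigma))>\ell_\sigma(F(\sigma))$. The vector $\delta=F(\sigma')-F(\sigma)$ is a multiple of some $a_p$. Passing to $\sigma'$ raises the objective by
$$(\ell_{\sigma'}-\ell_\sigma)(F(\sigma))+\tfrac12\langle\delta,\delta\rangle>0,$$
a contradiction. So $F(\sigma)$ lies in the closure of a cell with value $F(\sigma)$. □

By Proposition 1, $\Gamma$ has a star. Identify $x\in V$ with $(n_p(x))_p$. Then $O_k=\operatorname{span}\{a_p:p\in E_k\}$ is the column span of $E_k$. Write $n^k=(n_p)_{p\in E_k}$.

We say that $F$ *splits* along a star if $F=F_0+\sum_kF_k$, where all terms vanish on the base cell and:

- each $F_k$ is a map of the same kind as $F$, with jumps in $E_k$;
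- $F_0$ is a step map with jumps $(v_k,\xi_k)$, at most one for each class. Here $v_k\in O_k$, and for some $(\alpha_k,\beta_k)\ne0$ with $\alpha_k\beta_k\ge0$,
$$n^k(v_k)=\alpha_kb_k,\quad y_k(v_k)=\beta_k,\quad \xi_k|_{O_k}=\alpha_ky_k,\quad \xi_k|_{O_l}=\beta_kA_{kl}y_l\ \ (l\ne k).\tag{6}$$

**Lemma 7.** *The counterexample does not split along any star.*

*Proof.* Suppose it does. By (S3), assume that no sum of values of $F_0,\dots,F_r$ lies on a hyperplane.

We first replace each class by a monotone response. Regard a cell $\sigma$ of $F_k$ as a subset of $n^k(V)$. Let $x_\sigma$ be its value and $y_\sigma=y_k(x_\sigma)$. Call $u\in\mathbb R$ *feasible* for $\sigma$ if $n^k(x_\sigma)+ub_k\in\overline\sigma$. The feasible numbers form a closed interval.

Let $\varphi$ be a nondecreasing step function that is continuous at every $y_\sigma$. The map
$$(s,y)\mapsto\big(n^k(F_k(s))+\varphi(y)b_k,\ y_k(F_k(s))\big)$$
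on $n^k(V)\times\mathbb R$ is of the same kind as $F$. Its feedback matrix $\Gamma_k^+$ is LC and smaller than $\Gamma$. By minimality, $\varphi(y_\sigma)$ is feasible for some $\sigma$.

The endpoints of the feasible intervals cut $\mathbb R$ into open intervals $L_0<\dots<L_M$. Put $\eta_{-1}=-\infty$. Let $\eta_j$ be the least $y_\sigma\ge\eta_{j-1}$ among cells for which $L_j$ is feasible.

Suppose that this first fails at $j$, and put $\eta_j=+\infty$. Choose $\varphi$ with $\varphi(y_\sigma)\in L_i$ whenever $\eta_{i-1}\le y_\sigma<\eta_i$. No $\varphi(y_\sigma)$ is then feasible for $\sigma$, a contradiction. So $\psi_k=\eta_j$ on $L_j$ defines a nondecreasing step function.

Next fix $d_k\in O_k$ with $y_k(d_k)=1$. For $x_0\in\operatorname{span}\{v_l\}$ and $y\in\mathbb R^r$, define $u_k$ by
$$u_kb_k=n^k(x_0)+\sum_lA_{kl}y_lb_k,$$
and consider the step map
$$(x_0,y)\mapsto\Big(F_0\big(x_0+\textstyle\sum_ky_kd_k\big),\ (\psi_k(u_k))_k\Big).$$
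Let $D_\alpha,D_\beta$ be the diagonal matrices of the $\alpha_k,\beta_k$, with zeros for unused classes. By (6), the feedback matrix of this map is
$$\begin{pmatrix}D_\alpha D_\beta+D_\beta AD_\beta&D_\alpha+D_\beta A\\D_\alpha+AD_\beta&A\end{pmatrix}.$$
It is symmetric with nonnegative diagonal, so Lemma 6 gives a fixed point $(x_0,y)$.

For each $k$, choose $\sigma_k$ with $y_{\sigma_k}=y_k$ for which $u_k$ is feasible. Put $x=x_0+\sum_kx_{\sigma_k}$. Then $n^k(x)\in\overline{\sigma_k}$, and $x$ has the same $\xi$-values as $x_0+\sum_ky_kd_k$. Since $x$ lies on no hyperplane, $F(x)=x$, a contradiction. □

## 5 Application I: Games with Prescribed Demand Types

We first prove Theorem 3 for labelled maps (Section 5.1). We then deduce Theorem 1 (Section 5.2) and apply it to copositive pricing (Section 5.3).

### 5.1 Splitting a Labelled Map

**Lemma 8.** *A labelled counterexample splits along every star.*

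*Proof.* Each hyperplane belongs to the class of its label. Put $I_k=\operatorname{span}\{n_p:p\in E_k\}$. Let $I_{-k}$ and $O_{-k}$ be the sums of the $I_l$ and $O_l$ over $l\ne k$.

Consider a face of codimension two. If two hyperplanes through it have the same class, then all do, by Lemma 4(iii). Call such a face *pure* and any other face *mixed*.

The increment $j_{\mathcal H}$ of $F$ across $\mathcal H$ may change at a face. The changes on the hyperplanes through that face sum to zero, with suitable signs. At a mixed face with only two hyperplanes, both changes vanish, because their directions are independent by Lemma 4(iii).

Call a hyperplane $\mathcal H$ with label $p\in E_k$ *active* if $j_{\mathcal H}$ changes at some mixed face. At least three hyperplanes meet there. So $n_p\in I_k\cap I_{-k}$, and the change is a nonzero element of $O_k\cap O_{-k}$.

A vector $x\in O_k\cap O_{-k}$ is determined by the pair $(\alpha,y_k(x))$, where $n^k(x)=\alpha b_k$. A functional $\xi=\zeta^\top n^k\in I_k\cap I_{-k}$ is determined by the pair $(\alpha',\beta)$, where $\xi|_{O_k}=\alpha'y_k$ and $\beta=\zeta^\top b_k$. Evaluating $\xi(x)$ in two ways gives
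$$\alpha\beta=\alpha'y_k(x).$$
The two pairs are therefore parallel, and both intersections are lines. Take $\xi_k=n_p$ and scale $v_k\in O_k\cap O_{-k}$ to satisfy (6). Lemma 4(ii) gives $\alpha_k\beta_k\ge0$. All active hyperplanes of class $k$ are level sets of $\xi_k$, and we orient them by $\xi_k$.

Let $N_k$ and $M_k$ be the annihilators of $I_{-k}$ and $I_k$. An active $\mathcal H$ is a translate of $N_k\oplus M_k$. Hyperplanes of class $k$ cut only the first factor, and the others cut only the second. So the facets in $\mathcal H$ are products $s\times t$. We claim that
$$j_{\mathcal H}(s,t)=j^0_{\mathcal H}(s)+w_{\mathcal H}(t)v_k,\qquad\min_tw_{\mathcal H}(t)=0.\tag{7}$$

Let $\mathcal H'$ belong to another class. A generic segment in $\mathcal H'$ with direction in $N_k$ crosses only faces formed by $\mathcal H'$ and one hyperplane of class $k$. Hence $j_{\mathcal H'}$ is invariant along $N_k$. The change of $j_{\mathcal H}$ at a mixed face is a signed sum of changes of such $j_{\mathcal H'}$. It is therefore independent of $s$. It is also a multiple of $v_k$, which proves (7).

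Put $j^0_{\mathcal H}=j_{\mathcal H}$ on inactive hyperplanes. By the normalization in (7), each $j^0_{\mathcal H}(s)$ is an actual increment of $F$. The increments $j^0$ do not change at mixed faces, and they change as $j$ does at pure faces. By (S2), those of class $k$ define a labelled map $F_k$. The remainder $F_0=F-\sum_kF_k$ has increments $w_{\mathcal H}v_k$ with $w_{\mathcal H}\ge0$. □

Lemmas 7 and 8 prove Theorem 3 for labelled maps.

### 5.2 Existence of PNE

*Proof of Theorem 1.* Only sufficiency remains. A given game uses finitely many directions, which we may take to be pairwise nonparallel for each player.

Let $F(x)$ be the profile of best responses to $Cx+\rho$, for a small generic $\rho$. The thresholds for different directions give distinct hyperplanes in $x$. Across a facet, the gradient of a convex piecewise affine function changes by a nonnegative multiple of the normal in the crossing direction. So $F$ is a labelled map.

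Theorem 3 gives a profile $x$ in which each $x_i$ is a best response to $(Cx+\rho)_i$. Let $\rho\to0$. Some profile occurs infinitely often, and it is a PNE. □

**Remark.** Suppose the players solve pure binary programs that satisfy Assumption (A) of Guo et al. (2021). By their Theorem 5, the LC condition then guarantees the integral equilibrium of the convexified game that their Theorem 6 assumes.

### 5.3 Dividing Cross-Term Payments

Copositive pricing pays $2\Lambda_tx_{it}x_{jt}$ jointly to generators $i$ and $j$ in period $t$. Give generator $i$ the share $\theta^t_{ij}\in(0,1)$, where $\theta^t_{ij}+\theta^t_{ji}=1$. Then $C_{ij}=2\operatorname{diag}(\theta^t_{ij}\Lambda_t)$. Let the *block type* consist of the indicator vectors of time intervals, as for block offers.

**Corollary 2.** *Suppose $\Lambda_t<0$ for all $t$. With two generators, every such division guarantees a PNE for all finite technologies of block type. With three or more, a division does so if and only if $\theta^t_{ij}=w_i/(w_i+w_j)$ for positive weights independent of $t$.*

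*Proof.* With two generators, $\Gamma$ is balanced. With the stated weights, it is symmetrizable with zero diagonal.

For necessity, apply Lemma 2 at $g=0$. Three generators that all use $e_t$ form a negative triple. Reversibility gives $\theta^t_{ij}/\theta^t_{ji}=w^t_i/w^t_j$ for some positive $w^t$. Now let $i$ and $j$ use $e_t+e_{t+1}$ and a third generator use $e_t$. Reversibility gives
$$\frac{\theta^t_{ij}\Lambda_t+\theta^{t+1}_{ij}\Lambda_{t+1}}{\theta^t_{ji}\Lambda_t+\theta^{t+1}_{ji}\Lambda_{t+1}}=\frac{\theta^t_{ij}}{\theta^t_{ji}}.$$
So the ratio is the same in consecutive periods. □

## 6 Application II: A Converse to Tarski's Theorem

Now let the counterexample $F$ be a grid map. By Lemma 4(iii), all jumps on one coordinate belong to one class of any star. A mixed second difference of $F$ between classes $k\ne l$ lies in $O_k\cap O_l$. For a prime star it vanishes, and $F$ would split with $F_0=0$. Thus **every star of $\Gamma$ is a Cournot star**.

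Along Cournot stars, $F$ need not split. Section 6.1 describes how these stars fit together, Section 6.2 clears one of them, and Section 6.3 clears them all.

### 6.1 Markets and Firms

Call the pair $(b,c)$ of a Cournot star a *market*. Its *firms* are the connected components of the undirected support graph of $\Gamma+bc^\top$. The complement of a firm is a *rival set*.

Two observations handle orientation. First, for a partition into clusters with symmetric $A$, (3) and Lemma 2 show that all $h_k$ are monotone in the same direction. Hence a star of a contracted matrix lifts to a star of $\Gamma$, by expanding one oriented cluster at a time.

Second, for a union $E$ of firms and small gains,
$$\frac{h}{1-h}=c_E^\top\big(I-G(\Gamma[E,E]+b_Ec_E^\top)\big)^{-1}Gb_E,$$
which is additive over the firms in $E$. Hence the firms form a Cournot star, and every rival set is an oriented cluster. We contract a rival set using the restrictions of $-b$ and $-c$.

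**Lemma 9.** *For each firm $E$ there are disjoint rival sets $S_0=E^c,S_1,\dots,S_m$ whose contraction gives a balanced matrix $\Gamma'$.*

*Proof.* Choose such a family, without the balance requirement, so that $\Gamma'$ is as small as possible. By Lemma 3, $\Gamma'$ is irreducible and LC. If it is not balanced, it has a star, which lifts to a market $(b,c)$ of $\Gamma$. We claim that each $S_i$ lies within one firm of $(b,c)$.

Let $(b^i,c^i)$ be the market of $S_i$. On $S_i$ we have $b=\mu b^i$ and $c=\nu c^i$ for some scalars $\mu,\nu$. Also $bc^\top\ne b^ic^{i\top}$, because the firm $S_i^c$ meets at least two classes of the lifted star.

Suppose $\mu\nu\ne1$. For distinct old firms $Z,Z'\subset S_i$, the matrix $\Gamma+bc^\top$ joins every index of $Z\cap\operatorname{supp}b^i$ to every index of $Z'\cap\operatorname{supp}c^i$. By irreducibility, each index of $Z$ is reached from $\operatorname{supp}b^i$ by a path in $Z$ that never returns to that support. Adding $bc^\top$ does not alter this path. So $S_i$ is connected.

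Suppose $\mu\nu=1$. Each old firm in $S_i$ remains connected. The blocks of $\Gamma+bc^\top$ between $S_i$ and its complement are the corresponding blocks of $(\nu b-b^i)c^{i\top}$ and $b^i(\mu c-c^i)^\top$. They cannot both vanish, since $bc^\top\ne b^ic^{i\top}$. So some index is adjacent to all the old firms in $S_i$. This proves the claim.

Let $S$ be the complement of the new firm containing $S_0$. It covers at least two indices of $\Gamma'$, and each $S_i$ lies inside or outside it. Replacing those inside by $S$ makes $\Gamma'$ smaller, a contradiction. □

Reverse coordinates, and negate pairs $(b^i,c^i)$ with $i\ge1$, so that $\Gamma'\ge0$. This is consistent, because jumps on one coordinate have equal nonzero rows. Let $\gamma_i$ be the column of $\Gamma'$ for $S_i$. The definition of contraction gives
$$b^i_p=\Gamma'_{pi},\quad c^i_p=\Gamma'_{ip}\quad(p\text{ uncontracted}),\qquad b^i=-\Gamma'_{ji}b^j,\quad c^i=-\Gamma'_{ij}c^j\quad\text{on }S_j\ (j\ne i).\tag{8}$$

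**Lemma 10.** *The vectors $b^0,\dots,b^m$ are pairwise nonparallel.*

*Proof.* If $b^i$ and $b^j$ are parallel, (8) gives $e_i-\gamma_i=\lambda(e_j-\gamma_j)$. Entry $i$ shows that $\lambda<0$. So all entries of $\gamma_i$ and $\gamma_j$ outside $\{i,j\}$ vanish. By irreducibility, $S_j=S_i^c$.

The two off-diagonal blocks of $\Gamma$ now give $b^ic^{i\top}=b^jc^{j\top}$. Then $S_j$ is both a single firm and a union of at least two firms of the same market, which is impossible. □

For a market $(b,c)$, assign to each facet of firm $k$ the value of $y_k$ on the increment of $F$. By Lemma 4(i) and (S2), these are the increments of a function $W$, the *supply*.

A *state* of a firm is a cell in its own coordinates. Those coordinates of $F+Wb$ depend only on the firm's state $s$. Denote them by $\bar F(s)$. We say that $s$ *accepts* $Q\in\mathbb R$ if $\bar F(s)-Qb\in\overline s$, with $b$ restricted to the firm. A cell is a fixed point exactly when every firm's state accepts the supply $W$.

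### 6.2 Clearing One Market

A *ladder* for a firm is a sequence of states $s_0,\dots,s_M$ with intervals $[\underline Q_j,\overline Q_j]$. We require that $\overline Q_0=+\infty$, that $\underline Q_M=-\infty$, that $s_j$ accepts every number in its interval, and that
$$0\le W(s_{j+1},\tau)-W(s_j,\tau)\le\overline Q_{j+1}-\underline Q_j\tag{9}$$
for every state $\tau$ of the other firms.

Fix ladders for some of the firms. Let $w$ be any function on their product that satisfies (9) in each argument. Start every firm at its first state. Scan all later states once, in a fixed order of nonincreasing $\overline Q$. Move a firm to the scanned state if it is later than the firm's current state and the new value of $w$ would be strictly below the scanned $\overline Q$. Let $\tau[w]$ be the final profile, and put $Q[w]=w(\tau[w])$.

**Lemma 11.** *(i) Every state in $\tau[w]$ accepts $Q[w]$.*

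*(ii) If $w'$ also satisfies (9) and $w\le w'\le w+\delta$, then $Q[w']\le Q[w]+\delta$.*

*Proof.* (i) The last move leaves $w$ below its own $\overline Q$, and hence below that of every earlier move. Suppose a firm ends at $s_j$ with $Q[w]<\underline Q_j$. By (9), moving it to $s_{j+1}$ gives a value below $\overline Q_{j+1}$. When $s_{j+1}$ was scanned, no firm was beyond its final state. So that move would have been made, a contradiction.

(ii) This is clear if the two scans agree. Otherwise, at their first difference, a state with upper endpoint $\overline Q$ is taken for $w$ and refused for $w'$. Then $Q[w]\ge\overline Q-\delta$. If the scan for $w'$ moves again, then $Q[w']\le\overline Q$. If it stays at the common profile $\tau$, then $Q[w']\le w(\tau)+\delta\le Q[w]+\delta$. □

### 6.3 Existence of Fixed Points

**Proposition 2.** *Every firm of every market has a ladder.*

*Proof.* We use induction on the size of the firm $E$. Take $S_0,\dots,S_m$ and $\Gamma'\ge0$ as in Section 6.1. For $i\ge1$, the firms inside $S_i$ have ladders by induction.

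Let $U$ be the set of uncontracted coordinates. Write a cell as $(\sigma,\tau_0,\dots,\tau_m)$, according to $U,S_0,\dots,S_m$. Collect $F_U$ and the supplies $W^0,\dots,W^m$ in a vector $\Phi$.

By (8), raising $\sigma$ adds to $\Phi$ a nonnegative combination of columns of $\Gamma'$. So $\Phi$ is nondecreasing in $\sigma$. Also by (8), changing $\tau_i$ moves $\Phi$ along $e_i-\gamma_i$. A mixed difference of $F$ between $S_i$ and $S_j$ is a multiple of both $b^i$ and $b^j$, so it vanishes by Lemma 10. Therefore
$$\Phi(\sigma,\tau)=\Phi^0(\sigma)+\sum_{i=0}^m\omega_i(\sigma,\tau_i)(e_i-\gamma_i)$$
for some scalar functions $\omega_i$.

A *configuration* is a pair $(\sigma,z)$ with $z\in\mathbb R^{m+1}$. Put
$$\hat\Phi=\Phi^0(\sigma)+\sum_iz_i(e_i-\gamma_i),\qquad Q_i=\hat\Phi_i,\qquad w_i=Q_i-z_i+\omega_i(\sigma,\cdot).$$
As a function of $\tau_i$, $w_i$ differs from $W^i$ by a constant. So Lemma 11 applies to it for $i\ge1$. We maintain the invariant
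$$\hat\Phi_U\ge\text{the lower corner of }\sigma,\qquad Q_i\ge Q[w_i]\quad(i\ge1).\tag{10}$$
Call the configuration *settled* if, in addition, $\hat\Phi_U$ is strictly below the upper corner of $\sigma$ and $Q_i=Q[w_i]$ for all $i\ge1$.

*A settled configuration gives a state that accepts $Q_0$.* Put $\tau_i=\tau[w_i]$ for $i\ge1$, and let $s=(\sigma,\tau_1,\dots,\tau_m)$. Then $z_i=\omega_i(\sigma,\tau_i)$ for $i\ge1$, and $W^0(s,\cdot)=w_0$.

For any $\tau_0$, let $\eta=W^0-Q_0$ and consider $F+\eta b^0$. On $U$ it equals $\hat\Phi_U\in\overline\sigma$. On $S_i$ it equals $F+(W^i-Q_i)b^i$, by (8) and the identity $Q_i=W^i+\eta\Gamma'_{i0}$. This lies in $\overline{\tau_i}$ by Lemma 11(i). Hence $s$ accepts $Q_0$.

We change configurations by three moves.

(a) If a coordinate of $\hat\Phi_U$ is at or above its upper threshold, raise $\sigma$ by one step in that coordinate to $\sigma'$. For every $i\ge0$, add $\max_{\tau_i}[\omega_i(\sigma',\tau_i)-\omega_i(\sigma,\tau_i)]$ to $z_i$.

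(b) If $Q_i>Q[w_i]$ for some $i\ge1$, lower $z_i$ until equality holds.

(c) If the configuration is settled, lower $z_0$ continuously until it becomes unsettled or some $\tau[w_i]$ changes.

In move (a), $\hat\Phi$ changes by the increment of $\Phi$ at the maximizing $\tau_i$, which is nonnegative. The change in $w_j(\tau_j)$ is entry $j$ of that increment with the $j$th maximizer replaced by $\tau_j$. Thus, writing $\delta$ for changes,
$$0\le\delta w_j\le\delta Q_j.\tag{11}$$
Lowering $z_i$ leaves $w_i$ unchanged and does not decrease $\hat\Phi_U$. For $j\ne i$, it raises $w_j$ and $Q_j$ by the same nonnegative constant, so (11) holds again. By Lemma 11(ii), every move preserves (10).

Only finitely many moves occur. Move (a) raises $\sigma$. Between two such moves, (b) lowers $z_i$ to one of finitely many values $\omega_i(\sigma,\tau_i)$. In the same period each $w_i$ changes only by increasing constants. The map $t\mapsto\tau[w_i+t]$ is right-continuous with finitely many changes. So each finite move (c) has a well-defined endpoint, and there are finitely many of them. The last move lowers $z_0$ forever.

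Start at the lowest $\sigma$ with $z_i=\max\omega_i(\sigma,\cdot)$ for $i\ge1$, so that (10) holds. Take $z_0$ so large that $Q_0$ exceeds every finite endpoint of an acceptance interval of $E$.

Let $s_0,\dots,s_M$ be the successive settled states. Let $[\underline Q_j,\overline Q_j]$ be the closure of the range of $Q_0$ during the corresponding move (c). Then $\underline Q_M=-\infty$. Moves (a) and (b) never lower $Q_0$, so we may take $\overline Q_0=+\infty$. Summing (11) for $w_0$ over the moves between consecutive settled states gives (9). □

Apply Lemma 11(i) to all the firms of any market, with $w=W$. This gives a fixed point of $F$ and completes the proof of Theorem 3.

*Proof of Theorem 2.* Only sufficiency remains. Sample $F$ on a finite grid of mesh $\varepsilon$ covering a box that contains its range, and extend by coordinatewise rounding. The result is a grid map that uses finitely many of the given jumps. By Theorem 3, some grid point has $\|F(x)-x\|_\infty\le\varepsilon$. □

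**Example.** Let $d\ge3$ and $\mathcal K_j=\operatorname{cone}\{e_j,\ e_j-\mathbf 1\}$. The feedback matrix of the generators is neither balanced nor symmetrizable. Repeated use of Lemma 3 shows that the family is LC. Theorem 2 therefore applies to
$$F_i(x)=\psi_i(x_i)-W(x),$$
where the $\psi_i$ and $W$ are bounded and nondecreasing, and the increments of $W$ in $x_i$ are at most those of $\psi_i$. The additive case $W=\sum_i\psi_i$ is Novshek's Cournot model.

## 7 Conclusion

One determinant inequality decides whether prescribed jumps guarantee equilibrium. It does so for finite games with bilinear interaction and arbitrary demand types, and for approximate fixed points of bounded maps with coordinatewise increment cones. In both settings the counterexamples of Lemma 1 are additively separable. Tying the permitted jumps together therefore creates no new obstruction to existence.

Two questions remain. Theorem 3 does not cover step maps that combine oblique hyperplanes with several jump directions on one hyperplane, and we do not know whether LC suffices for them. Also, although the condition can be tested in polynomial time, our proofs give no polynomial bound for finding the equilibrium.

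## References

[1] E. Baldwin and P. Klemperer. Understanding preferences: demand types, and the existence of equilibrium with indivisibilities. *Econometrica*, 87:867–932, 2019.

[2] M. Carvalho, A. Lodi, and J. P. Pedroso. Computing equilibria for integer programming games. *European J. Oper. Res.*, 303:1057–1070, 2022.

[3] A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj. Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961, 2024.

[4] A. C. Davis. A characterization of complete lattices. *Pacific J. Math.*, 5:311–319, 1955.

[5] P. Dubey, O. Haimanko, and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. *Games Econ. Behav.*, 54:77–94, 2006.

[6] N. Eisenbaum. Permanental vectors with nonsymmetric kernels. *Ann. Probab.*, 45:210–224, 2017.

[7] R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Math. Oper. Res.*, 39:1252–1296, 2014.

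[8] C. Guo, M. Bodur, and J. A. Taylor. Copositive duality for discrete markets and games. arXiv:2101.05379, 2021.

[9] D. J. Hartfiel and R. Loewy. On matrices having equal corresponding principal minors. *Linear Algebra Appl.*, 58:147–167, 1984.

[10] M. K. Jensen. Aggregative games and best-reply potentials. *Econ. Theory*, 43:45–66, 2010.

[11] H. Kogan and M. B. Marcus. Permanental vectors. *Stochastic Process. Appl.*, 122:1226–1247, 2012.

[12] N. S. Kukushkin. A fixed-point theorem for decreasing mappings. *Econ. Lett.*, 46:23–26, 1994.

[13] R. Loewy. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.*, 78:23–64, 1986.

[14] D. Monderer and L. S. Shapley. Potential games. *Games Econ. Behav.*, 14:124–143, 1996.

[15] P. R. Neary. When are complements and substitutes dual? arXiv:2610.39844, 2026.

[16] W. Novshek. On the existence of Cournot equilibrium. *Rev. Econ. Stud.*, 52:85–98, 1985.

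[17] S. Sagratella. Computing all solutions of Nash equilibrium problems with discrete strategy sets. *SIAM J. Optim.*, 26:2190–2218, 2016.

[18] P. A. Samuelson. An extension of the LeChatelier principle. *Econometrica*, 28:368–379, 1960.

[19] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.*, 5:285–309, 1955.

[20] D. M. Topkis. Equilibrium points in nonzero-sum n-person submodular games. *SIAM J. Control Optim.*, 17:773–787, 1979.
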